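# Exact Completeness Criteria for Verifying Computable Loops with Summaries and Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst proved that loop *summaries*, the relational part of a loop contract, are a complete verification method. His proof takes the exact semantics of the loop as the summary, so it needs an assertion language that can define that semantics. We show that much less suffices. We consider computable, possibly nondeterministic loops over countable data, and languages that contain the decidable predicates and are closed under connectives and computable substitution. In this setting we determine exactly when summaries are complete. In particular, there is one fixed predicate, strictly weaker than the halting problem, such that every correct triple has a summary computable from this predicate and the pre- and postcondition. The predicates with this property are exactly those of PA degree. For invariants without ghost variables, such a predicate must compute the halting problem when loops are deterministic, and none exists when they are not. Among languages with bounded quantifiers, these invariants are complete for deterministic loops exactly in the expressive languages and in the Scott sets.

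## 1 Introduction

A loop can be verified with an *invariant*, which describes the states at the loop head, or with a *contract* [9, 14]. A contract consists of a precondition that excludes runtime errors and a *summary* that relates the current state to the final one. Ernst [7] proved that summaries are complete for correctness (his Theorem 4), deduced that contracts are complete for validity, and gave translations between the two approaches.

These results allow any set of states as an assertion. Once the assertion language is restricted, the question becomes whether a suitable summary belongs to it. The usual sufficient condition is Cook's *expressiveness* [5], which asks the language to define the behaviour of programs exactly. For general programs, such a language contains the halting problem. At the other end, decidable assertions do not suffice [1, 4]. This paper locates the boundary and shows that it differs for the two approaches.

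**Contribution and Outline.** Our loops have a decidable test and a computably enumerable body. Our languages contain the decidable predicates and are closed under connectives and computable substitution (Sec. 3). Programs are taken as given, without ghost variables.

- We strengthen Ernst's theorem, for these loops, to a necessary and sufficient condition on the language (Thm. 2). The condition holds in languages that do not contain the halting problem. Its sufficiency extends to Horn clauses with boundedly many premises (Thm. 1).
- We show that a single oracle serves all specifications. Every correct triple $\{P\}\,W\,\{Q\}$, with arbitrary $P$ and $Q$, has a summary computable from $P$, $Q$ and $Y$ if and only if $Y$ has PA degree (Cor. 1).
- We characterize the languages in which invariants are complete for deterministic loops (Thm. 3). Given bounded quantifiers, these are the expressive languages and the Scott sets, and only the Scott sets remain for nondeterministic loops (Thm. 4).
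- In both of these cases, contracts can always be translated into invariants *within the language* exactly when invariants are already complete. The quantifiers in Ernst's translation therefore cannot be removed in general.

One consequence shows the size of the gap. Starting from decidable predicates with bounded quantifiers, one additional predicate makes contracts complete, while no finite number of additional predicates makes invariants complete (Cor. 3).

**Proofs.** We use the soundness theorems of [7] and the classical facts about computability stated in Sec. 3. Everything else is proved here.

## 2 Motivation and Overview

Fix a machine that computes a partial function $g$, and let `halts(x,n)` say that it stops on input $x$ within $n$ steps. Our running example is the following loop $T_g$ on states $(p,x,n)\in\{0,1\}\times\mathbb N\times\mathbb N$.

```
while (!(p == 1 && halts(x, n)))
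  if (p == 0) { p = 1; n = 0; }
  else        { n = n + 1; }
```

**Specification.** Let $X$ be a set of numbers. Suppose that initially $p=0$, `halts(x,n)` holds, and $g(x)\in X$. The loop discards the time bound $n$ and searches for a new one. We want to prove that $g(x)\in X$ at the exit.

The summary is immediate: $x$ is unchanged and the final state fails the test. An invariant has more to do. At $(1,x,0)$ no time bound is available, yet the invariant must tell whether $g(x)\in X$ whenever $g(x)$ is defined. A language may be able to state the specification without containing such a predicate.

Summaries can be difficult too. If the loop erases all variables when it finishes, then a summary has to separate some diverging states from all terminating ones.

**Proofs.** To construct summaries without the halting problem, we use the running time of a machine $k$ as a clock. If $k$ halts, let $R_k$ be the part of the loop semantics discovered by that time. An oracle of PA degree extends this family to *all* $k$, although it promises nothing about $R_k$ when $k$ diverges.

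Suppose no $R_k$ is a correct summary. For a diverging $k$, we then find a violated proof obligation while $k$ is still running. For a halting $k$, this never happens. So we can enumerate the diverging machines, which solves the halting problem. Hence either some $R_k$ works, or the available information already computes the exact semantics. This alternative is related to a theorem of Day and Reimann [6], discussed in Sec. 7.

## 3 Preliminaries

**Computability.** Tuples and other finite objects are identified with natural numbers by computable bijections. Pairing satisfies $y\le\langle x,y\rangle$. We write $\varphi_i$ for the $i$-th partial computable function, $\le_T$ for Turing reducibility, $\oplus$ for the join of sets, and "c.e." for computably enumerable.

Let $\tau(k)\in\mathbb N\cup\{\infty\}$ be the running time of machine $k$ on input $k$. The relation $c<\tau(k)$ is decidable. The halting problem is $K=\{k\mid\tau(k)<\infty\}$, with complement $\overline K$. Every c.e. set is the preimage of $K$ under a total computable function.

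A set $D$ *separates* $U$ from $V$ if $U\subseteq D$ and $D\cap V=\varnothing$. Put $K_b=\{\langle i,x\rangle\mid\varphi_i(x)=b\}$. A *PA set* is a set that separates $K_1$ from $K_0$. A set has *PA degree* if it computes a PA set. (These are also the sets that compute a complete consistent extension of Peano arithmetic.) We use two classical facts.

- **(F1)** No PA set is decidable. By the low basis theorem [11], some PA set $Y$ is *low*, meaning that its Turing jump is computable from $K$. In particular $Y\le_T K$ and $K\not\le_T Y$.
- **(F2)** For every set $Y$, some infinite $Y$-computable binary tree has no $Y$-computable path. This is Kleene's tree, relativized to $Y$.

**Loops.** We follow [7], with state set $S=\mathbb N$. A loop has a test $t\subseteq S$ and a body $B$. The body relates a state to ordinary successors $s'\in S$, to results $e_\downarrow$ that denote a `break` in state $e\in S$, and to the runtime error $\mathsf{err}$. Let $O=S\uplus\{\mathsf{err}\}$ be the set of *outcomes*. The letters $s,s',e$ range over $S$, and $o$ ranges over $O$.

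**Definition 1 (Semantics of Loops).** There is a *step* $s\to s'$ if $t(s)\land B(s,s')$. There is an *exit* $s\Downarrow o$ in three cases:

- $\lnot t(s)$ and $o=s$;
- $t(s)$, $o\in S$ and $B(s,o_\downarrow)$;
- $t(s)$, $o=\mathsf{err}$ and $B(s,\mathsf{err})$.

The semantics $W(s,o)$ holds if $s\to^*s'\Downarrow o$ for some $s'$. For $P,Q\subseteq S$, the triple $\{P\}\,W\,\{Q\}$ is *correct* if $P(s)\land W(s,e)\Rightarrow Q(e)$. It is *valid* if, in addition, $P(s)\Rightarrow\lnot W(s,\mathsf{err})$.

A loop is *effective* if $t$ is decidable and $B$ is c.e. An effective loop is *deterministic* if $B$ is a partial function, and *plain* if $B$ is a total function from $S$ to $S$. Steps, exits and the semantics of an effective loop are c.e.

**Definition 2 (Invariants, Summaries and Contracts [7]).** An *invariant* is a set $I\subseteq S$ with
$$P(s)\Rightarrow I(s),\qquad I(s)\land s\to s'\Rightarrow I(s').$$
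It is *safe* if no $s\in I$ has $s\Downarrow\mathsf{err}$, and *correct* if $I(s)\land s\Downarrow e\Rightarrow Q(e)$. A *summary* is a relation $R\subseteq S\times S$ with
$$s\Downarrow e\Rightarrow R(s,e),\qquad s\to s'\land R(s',e)\Rightarrow R(s,e).$$
It is *correct* if $P(s)\land R(s,e)\Rightarrow Q(e)$. A *contract* consists of a safe invariant and a correct summary.

A triple with a contract, or with a safe and correct invariant, is valid [7, Thms. 1 and 3].

**Assertions.** We identify a language with the family of sets that it defines.

**Definition 3 (Assertion Language).** A *language* is a family $\mathcal A$ of subsets of $\mathbb N$ that contains the decidable sets and is closed under complement, finite intersection, and preimages under total computable functions. It *has bounded quantifiers* if $\forall y<n.\,A(x,y)$, as a relation in $x$ and $n$, belongs to $\mathcal A$ whenever $A$ does.

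We write $\exists\mathcal A$ for the family of projections $\{x\mid\exists y.\,A(x,y)\}$ with $A\in\mathcal A$.

Closure under preimages is what Hoare's assignment axiom requires when the assigned expressions are computable. Every language is closed under joins, and $\exists\mathcal A$ contains all c.e. sets.

For a set $X$, let $\mathrm{QF}(X)$ be the least language containing $X$. Let $\mathrm{BQ}(X)$ be the least such language with bounded quantifiers, and let $\mathrm{Comp}(X)=\{Z\mid Z\le_T X\}$. The last is also a language with bounded quantifiers, so $\mathrm{QF}(X)\subseteq\mathrm{BQ}(X)\subseteq\mathrm{Comp}(X)$.

**Definition 4 (Completeness in a Language).** Fix a class of loops, and call a triple *over* $\mathcal A$ if $P,Q\in\mathcal A$.

- Summaries are *complete in* $\mathcal A$ if every correct triple over $\mathcal A$ has a correct summary in $\mathcal A$.
- Contracts are complete if every valid triple over $\mathcal A$ has a contract with both parts in $\mathcal A$.
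- Invariants are complete if every valid triple over $\mathcal A$ has a safe and correct invariant in $\mathcal A$.

## 4 Completeness of Summaries and Contracts

This section shows that completeness is equivalent to the following condition:
$$K\in\mathcal A,\quad\text{or}\quad\mathcal A\text{ contains a PA set and }\overline K\notin\exists\mathcal A.\tag{S}$$
Under the first alternative, the exact semantics of every effective loop lies in $\mathcal A$, and the argument of [7] applies. The second alternative rests on the clock argument of Sec. 2.

**Lemma 1 (Overspill).** *Let $\mathcal A$ be a language with $\overline K\notin\exists\mathcal A$, and let $F\in\mathcal A$. Suppose that $F(k,c)$ holds whenever $k\in K$ and $c<\tau(k)$. Then there is a $k$ such that $F(k,c)$ holds for all $c$.*

*Proof.* The set $Z=\{k\mid\exists c.\ c<\tau(k)\land\lnot F(k,c)\}$ belongs to $\exists\mathcal A$, and the hypothesis gives $Z\subseteq\overline K$. Since $Z\ne\overline K$, there is a $k\in\overline K\setminus Z$. For this $k$ we have $\tau(k)=\infty$, so $F(k,c)$ holds for every $c$. ∎

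We apply the lemma to Horn clauses whose atoms are natural numbers. Fix $d\ge1$. A *rule* is an implication $a_1\land\dots\land a_m\Rightarrow a_0$ with $0\le m\le d$. A *goal* is a tuple $(a_1,\dots,a_d)$, read as $a_1\land\dots\land a_d\Rightarrow\mathit{false}$. A *model* is a set of atoms that satisfies the given rules and goals.

**Theorem 1 (Definable Models of Horn Clauses).** *Let $\mathcal A$ be a language satisfying* (S). *Let $H$ be a c.e. set of rules and $G\in\exists\mathcal A$ a set of goals. If $H$ and $G$ have a common model, then they have one in $\mathcal A$.*

*Under the second alternative of* (S), *the model can be chosen as the preimage of any given PA set $Y\in\mathcal A$ under a total computable function.*

*Proof.* Let $L$ be the least model of $H$. It is c.e., and it satisfies $G$ because it is contained in a set that does. If $K\in\mathcal A$, then $L\in\mathcal A$ and we are done.

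Now let $Y\in\mathcal A$ be a PA set and assume $\overline K\notin\exists\mathcal A$. After adding the trivial rule $0\Rightarrow0$, we can list $H$ computably as $h_0,h_1,\dots$, with repetitions allowed. Let $L_n$ be the least model of $h_0,\dots,h_{n-1}$. It is a finite subset of $L$ and can be computed from $n$.

Consider the partial function that is defined on $\langle k,a\rangle$ when $k\in K$, with value $1$ if $a\in L_{\tau(k)}$ and value $0$ otherwise. It is computable, say with index $i$. Define
$$M(k,a)\ :\Longleftrightarrow\ \langle i,\langle k,a\rangle\rangle\in Y,\qquad M_k=\{a\mid M(k,a)\}.$$
Then $M\in\mathcal A$. Because $Y$ is a PA set, $M_k=L_{\tau(k)}$ for every $k\in K$.

Write $G$ as the projection of some $G'\in\mathcal A$. Let $F(k,c)$ be the conjunction of two statements:

1. $M_k$ satisfies the rule $h_c$.
2. Writing $c=\langle(a_1,\dots,a_d),y\rangle$, if $c\in G'$ then some $a_j$ is not in $M_k$.

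This is a fixed Boolean combination of decidable relations, $G'$, and at most $2d+1$ instances of $M$ with computable arguments. Hence $F\in\mathcal A$.

Let $k\in K$ and $c<\tau(k)$. Statement 1 holds because $h_c$ is among the rules that define $L_{\tau(k)}$. Statement 2 holds because $L_{\tau(k)}\subseteq L$ and $L$ satisfies $G$. By Lemma 1, some $k$ satisfies $F(k,c)$ for all $c$. The set $M_k$ is the required model. ∎

For the converse, we extract separating sets from proofs about the running example. For a partial computable $g$ and a set $X$, the weakest liberal precondition is
$$[g]X=\{x\mid g(x)\text{ is undefined or }g(x)\in X\}.$$

**Lemma 2 (The Running Example).** *Let $\mathcal A$ be a language, let $A,X\in\mathcal A$, and suppose that the projection $U$ of $A$ satisfies $U\subseteq[g]X$. Put*
$$P_A=\{(0,x,y)\mid A(x,y)\},\qquad Q_X=\{(1,x,n)\mid \mathtt{halts}(x,n)\land g(x)\in X\}.$$

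1. *The triple $\{P_A\}\,T_g\,\{Q_X\}$ is over $\mathcal A$ and has a decidable contract. In particular it is valid.*
2. *If it has a correct invariant in $\mathcal A$, then $U\subseteq D\subseteq[g]X$ for some $D\in\mathcal A$.*

*Proof.* Clearly $P_A\in\mathcal A$. The function that returns $g(x)$ if $\mathtt{halts}(x,n)$, and $0$ otherwise, is total and computable. Hence $Q_X\in\mathcal A$.

The loop is plain, so the set of all states is a safe invariant. Let $R(s,e)$ say that $e$ fails the test and has the same $x$-component as $s$. This is a decidable summary, since steps preserve $x$. If $P_A(s)$ and $R(s,e)$, then $x\in U$ and $g(x)$ is defined. So $g(x)\in X$ and $Q_X(e)$. This proves 1.

Given a correct invariant $I\in\mathcal A$, put $D=\{x\mid I(1,x,0)\}$. If $A(x,y)$, then $I(0,x,y)$, and one step gives $x\in D$. If $x\in D$ and $g(x)$ is defined, the run from $(1,x,0)$ stays in $I$ and terminates. Its final state satisfies $Q_X$, so $g(x)\in X$. This proves 2. ∎

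**Lemma 3 (Separation).** *Suppose that every $U\in\exists\mathcal A$ is separated from every disjoint c.e. set by a member of the language $\mathcal A$. Then $\mathcal A$ satisfies* (S).

*Proof.* Separating $K_1$ from $K_0$ yields a PA set in $\mathcal A$. If $\overline K\in\exists\mathcal A$, separate $\overline K$ from $K$. The only separator is $\overline K$ itself, so $K\in\mathcal A$. ∎

We can now prove the main result.

**Theorem 2 (Exact Completeness of Summaries and Contracts).** *For every language $\mathcal A$, the following are equivalent.*

- (a) *Summaries are complete in $\mathcal A$ for effective loops.*
- (b) *Contracts are complete in $\mathcal A$ for effective loops.*
- (c) *Every valid triple $\{P\}\,W\,\{\mathit{false}\}$ with a plain loop and $P\in\mathcal A$ has a correct summary in $\mathcal A$.*
- (d) *$\mathcal A$ satisfies* (S).

*Proof.* **(d) implies (a) and (b).** Take the pairs $(s,o)\in S\times O$ as atoms, with the rules
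$$\Rightarrow(s,o)\quad\text{for }s\Downarrow o,\qquad\qquad(s',o)\Rightarrow(s,o)\quad\text{for }s\to s'.$$
These form a c.e. set with least model $W$. For (a), the goals are the atoms $(s,e)$ with $P(s)\land\lnot Q(e)$. For (b), we add the goals $(s,\mathsf{err})$ with $P(s)$. In both cases the set of goals lies in $\mathcal A$. The relation $W$ satisfies it, by correctness and validity respectively.

Theorem 1 gives a model $M\in\mathcal A$. The restriction $R=M\cap(S\times S)$ is a summary by the rules, and it is correct by the goals. In case (b), put $I=\{s\mid(s,\mathsf{err})\notin M\}$. The additional goals give $P\subseteq I$. The second kind of rule shows, by contraposition, that steps preserve $I$. The first kind shows that $I$ is safe.

**Each of (a) and (b) implies (c).** This is immediate.

**(c) implies (d).** We verify the hypothesis of Lemma 3. Let $U$ be the projection of $A\in\mathcal A$, and let $V$ be a disjoint c.e. set. Choose $g$ with domain $V$, so that $U\subseteq[g]\varnothing$.

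Form a plain loop $T_g^\circ$ from $T_g$ by adding a state $\mathsf{done}$. This is now the only state that fails the test, and every former exit state steps to it. No run from $P_A$ terminates, so $\{P_A\}\,T_g^\circ\,\{\mathit{false}\}$ is valid. Let $R\in\mathcal A$ be a correct summary, and put
$$I=\{s\ne\mathsf{done}\mid\lnot R(s,\mathsf{done})\}.$$
Correctness of $R$ gives $P_A\subseteq I$. The second summary condition shows that steps of $T_g$ preserve $I$. Since $R(\mathsf{done},\mathsf{done})$ holds, the same condition shows that no exit state of $T_g$ lies in $I$.

Thus $I\in\mathcal A$ is a correct invariant for $\{P_A\}\,T_g\,\{Q_\varnothing\}$. By Lemma 2, some $D\in\mathcal A$ separates $U$ from $V$. ∎

For effective loops, Ernst's theorem is the case where $\mathcal A$ contains all sets. His choice of summary is available for all these loops only if $K\in\mathcal A$, as $T_g^\circ$ with $\operatorname{dom}g=K$ shows. Theorem 2 also covers $\mathrm{QF}(Y)$ for a low PA set $Y$. Indeed, $\overline K\in\exists\mathrm{QF}(Y)$ would make $\overline K$ c.e. in $Y$, and hence $K\le_TY$.

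The oracle need not grow with the complexity of the specification.

**Corollary 1 (One Oracle for All Specifications).** *For a set $Y$, the following are equivalent.*

- (a) *$Y$ has PA degree.*
- (b) *Every correct triple with an effective loop and arbitrary $P,Q\subseteq S$ has a correct summary computable from $Y\oplus P\oplus Q$.*
- (c) *Every valid triple of this kind has a contract computable from $Y\oplus P\oplus Q$.*

*If these conditions hold and $K\not\le_TY\oplus P\oplus Q$, the summary or contract can be chosen computable from $Y$ alone.*

*Proof.* Assume (a). The language $\mathcal A=\mathrm{Comp}(Y\oplus P\oplus Q)$ contains a PA set $Y_0\le_TY$. If $\overline K\in\exists\mathcal A$, then both $K$ and $\overline K$ are c.e. in $Y\oplus P\oplus Q$, so $K\in\mathcal A$. Hence (S) holds, and Theorem 2 gives (b) and (c). If $K\notin\mathcal A$, the last part of Theorem 1 provides a model computable from $Y_0$. This proves the final claim.

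Conversely, apply the last part of the proof of Theorem 2 to $U=K_1$ and $V=K_0$, with a decidable $A$. It uses a single triple, whose pre- and postcondition are decidable. Either (b) or (c) gives a $Y$-computable summary for this triple, and therefore a $Y$-computable PA set. ∎

Theorem 1 also applies to nested loops and first-order recursive procedures over computable primitives. Introduce one unknown relation between entry states and outcomes for each loop and procedure, as in the usual Horn encoding [3]. The semantics gives finitely many rule schemes with c.e. side conditions, and the specification occurs only in goals. Under (S), all the summaries can therefore be chosen in $\mathcal A$ simultaneously.

## 5 Invariants and the Translation between the Approaches

Ernst turns a safe and correct invariant $I$ into the summary $I(s)\Rightarrow Q(e)$, which stays inside every language [7, Prop. 2]. His opposite translation quantifies over initial and final states [7, Prop. 1]. We now determine when *some* translation in that direction stays inside the language.

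**Definition 5 (Extension, Expressiveness and Scott Sets).** A language $\mathcal A$ has the *extension property* if, for each $X\in\mathcal A$ and each partial computable $g$, some $D\in\mathcal A$ satisfies
$$D(x)\iff X(g(x))\qquad\text{for all }x\in\operatorname{dom}g.\tag{E}$$
It is *expressive* if $[g]X\in\mathcal A$ for all such $X$ and $g$. It is a *Scott set* [12] if it is closed under Turing reducibility and every infinite binary tree in $\mathcal A$ has a path in $\mathcal A$.

Expressiveness is Cook's condition for deterministic programs, stated with weakest preconditions. The next lemma consists of standard arguments (cf. [13, Lemma IV.4.4]), adapted to our setting.

**Lemma 4 (Scott Sets).**

1. *If a language $\mathcal A$ has bounded quantifiers and contains a separator for any two disjoint members of $\exists\mathcal A$, then it is a Scott set.*
2. *In a Scott set, invariants are complete for effective loops.*

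*Proof.* For 1, note that every set c.e. in some $X\in\mathcal A$ belongs to $\exists\mathcal A$. A witness for membership consists of a finite oracle string $\sigma$ and an accepting computation that uses it. The condition $\forall j<|\sigma|.\,(\sigma(j)=1\Leftrightarrow X(j))$ needs only a bounded quantifier. If $Z\le_TX$, we can therefore separate $Z$ from its complement, which gives $Z\in\mathcal A$.

Let $T\in\mathcal A$ be an infinite binary tree. Let $U$ contain those $\sigma$ for which, at some length $n>|\sigma|$, the string $\sigma1$ has an extension in $T$ and $\sigma0$ has none. Define $V$ with $0$ and $1$ exchanged. These sets are disjoint and c.e. in $T$, so some $D\in\mathcal A$ separates $U$ from $V$. Starting at the root, move from $\sigma$ to $\sigma1$ if $\sigma\in D$, and to $\sigma0$ otherwise. Each move preserves the property of having infinitely many extensions in $T$. This yields a path computable from $D$.

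For 2, take a valid triple over the Scott set. Each instance of the conditions on a safe and correct invariant constrains the membership of at most two states. These constraints can be enumerated from $P\oplus Q$. Keep a string $\sigma$ if it satisfies all constraints that are enumerated within $|\sigma|$ steps and mention only states below $|\sigma|$. The resulting tree is computable from $P\oplus Q$, and its paths are exactly the safe and correct invariants. It is infinite, because the set of states reachable from $P$ is a path. ∎

**Theorem 3 (Invariants for Deterministic Loops).** *For every language $\mathcal A$, the following are equivalent.*

- (a) *Invariants are complete in $\mathcal A$ for deterministic loops.*
- (b) *Every triple over $\mathcal A$ that has a plain loop and a decidable contract has a safe and correct invariant in $\mathcal A$.*
- (c) *$\mathcal A$ satisfies* (S) *and has the extension property.*

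*If $\mathcal A$ has bounded quantifiers, they are also equivalent to:*

- (d) *$\mathcal A$ is expressive or a Scott set.*

*Proof.* We begin with two observations.

First, an expressive language satisfies (a). The semantics of a deterministic loop is the graph of a partial computable function $g$ from $S$ to $O$. Regard $Q$ as a subset of $O$, and put $I=[g]Q$. Validity gives $P\subseteq I$. If $s\to s'$, then $g(s)$ and $g(s')$ are equal or both undefined. If $s\Downarrow o$, then $g(s)=o$. Hence $I$ is a safe and correct invariant.

Second, a language that contains $K$ and has the extension property is expressive. It contains $\operatorname{dom}g$, and $[g]X=D\cup(\mathbb N\setminus\operatorname{dom}g)$ for $D$ as in (E).

**(a) implies (b).** A triple with a contract is valid.

**(b) implies (c).** By Lemma 2, whenever $U\in\exists\mathcal A$, $X\in\mathcal A$ and $U\subseteq[g]X$, some $D\in\mathcal A$ lies between $U$ and $[g]X$. Taking $X=\varnothing$ gives the hypothesis of Lemma 3, and hence (S).

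For the extension property, take $U=\{x\in\operatorname{dom}g\mid g(x)\in X\}$. This is the projection of the relation $\mathtt{halts}(x,y)\land g(x)\in X$, which lies in $\mathcal A$. Every $D$ between $U$ and $[g]X$ satisfies (E).

**(c) implies (a).** If $K\in\mathcal A$, the two observations apply. Otherwise $\overline K\notin\exists\mathcal A$ by (S).

Take a valid triple over $\mathcal A$ with a deterministic loop. Call its steps and exits *moves*. At most one move leaves each state. If there are no moves, then $I=S$ works. Otherwise, list them computably as $m_0,m_1,\dots$, with repetitions allowed.

Let $g_n(s)$ be the outcome reached from $s$ using only $m_0,\dots,m_{n-1}$, or a new symbol $*$ if there is none. It is computable from $n$ and $s$ by a search in a finite graph. Apply the extension property to the set $Q\cup\{*\}$ and the partial function $(k,s)\mapsto g_{\tau(k)}(s)$. We obtain $J\in\mathcal A$ such that
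$$J(k,s)\iff g_{\tau(k)}(s)\in Q\cup\{*\}\qquad\text{for all }k\in K\text{ and }s\in S.$$
Let $F(k,c)$ be the conjunction of three statements:

1. $P(c)\Rightarrow J(k,c)$, where $c$ is read as a state.
2. If $m_c$ is a step $s\to s'$, then $J(k,s)\Rightarrow J(k,s')$.
3. If $m_c$ is an exit $s\Downarrow o$, then $J(k,s)\Rightarrow o\in Q$.

Then $F\in\mathcal A$. Let $k\in K$ and $c<n=\tau(k)$. Statement 1 holds by validity, because $g_n(c)$ is either $*$ or a real outcome of the loop from $c$. In statements 2 and 3, the move $m_c$ is among the first $n$ moves and is the only move leaving $s$. Hence $g_n(s)=g_n(s')$ and $g_n(s)=o$, respectively, and both statements hold.

By Lemma 1, some $k$ satisfies $F(k,c)$ for all $c$. Then $\{s\mid J(k,s)\}$ is a correct invariant in $\mathcal A$. It is safe because $\mathsf{err}\notin Q$.

**(c) implies (d), given bounded quantifiers.** If $K\in\mathcal A$, then $\mathcal A$ is expressive. Otherwise $\overline K\notin\exists\mathcal A$, and we verify the hypothesis of Lemma 4(1).

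Let $A,A'\in\mathcal A$ have disjoint projections $U$ and $V$. The relation $\exists y<n.\,A(x,y)$ lies in $\mathcal A$. Applying the extension property to it and to $(k,x)\mapsto(x,\tau(k))$ gives $D\in\mathcal A$ with
$$D(k,x)\iff\exists y<\tau(k).\,A(x,y)\qquad\text{for all }k\in K\text{ and all }x.$$
Define $F\in\mathcal A$ by
$$F(k,\langle x,y\rangle)\ :\Longleftrightarrow\ \bigl(A(x,y)\Rightarrow D(k,x)\bigr)\land\bigl(A'(x,y)\Rightarrow\lnot D(k,x)\bigr).$$
Let $k\in K$ and $\langle x,y\rangle<\tau(k)$. The first conjunct holds because $y<\tau(k)$. The second holds because $U$ and $V$ are disjoint. Lemma 1 gives a $k$ for which $\{x\mid D(k,x)\}$ separates $U$ from $V$. So $\mathcal A$ is a Scott set.

**(d) implies (a).** Use the first observation or Lemma 4(2). ∎

Nondeterminism removes the first alternative in (d).

**Theorem 4 (Invariants for Nondeterministic Loops).** *For a language $\mathcal A$ with bounded quantifiers, the following are equivalent.*

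- (a) *Invariants are complete in $\mathcal A$ for effective loops.*
- (b) *Every triple over $\mathcal A$ that has an effective loop and a decidable contract has a safe and correct invariant in $\mathcal A$.*
- (c) *$\mathcal A$ is a Scott set.*

*Proof.* Lemma 4(2) shows that (c) implies (a), and (a) implies (b) by soundness. Assume (b), and let $A,A'\in\mathcal A$ have disjoint projections $U$ and $V$. Consider the loop on $\{0,1,2\}\times\mathbb N\times\mathbb N$ with test $p\ne2$ and steps
$$(0,x,n)\to(1,x,0),\qquad(1,x,n)\to(1,x,n+1),\qquad(1,x,n)\to(2,x,n).$$
Take the precondition $P_A$ and the postcondition $\{(2,x,n)\mid\lnot A'(x,n)\}$. The set of all states is a safe invariant. The relation "$x$ is unchanged and finally $p=2$" is a summary, and it is correct since $U\cap V=\varnothing$. This contract is decidable, so (b) gives a correct invariant $I\in\mathcal A$.

The set $\{x\mid I(1,x,0)\}$ contains $U$. It avoids $V$, because every $(2,x,n)$ is reachable from $(1,x,0)$. Lemma 4(1) now gives (c). ∎

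Decidable contracts belong to every language. In the settings of Theorems 3 and 4, contracts therefore prove strictly more triples than invariants, unless invariants already prove all valid ones.

These theorems concern invariants on the current state. A *relational invariant* $J(s_0,s)$ may also mention the initial state: for each $s_0\in P$, the set $J(s_0,\cdot)$ must be a safe and correct invariant for the precondition $\{s_0\}$.

Relational invariants are complete for effective loops under (S). To see this, apply Theorem 1 to the rules $\Rightarrow(s_0,s_0)$ and $(s_0,s)\Rightarrow(s_0,s')$ for $s\to s'$. The goals are the atoms $(s_0,s)$ such that $P(s_0)$ and $s\Downarrow o$ for some $o\notin Q$.

Even so, decidable contracts cannot always be translated into decidable relational invariants. The following example is in the style of Blass and Gurevich [4]. What we add is that it has a decidable contract.

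**Proposition 1 (Remembering the Initial State Is Not Enough).** *There is a triple $\{P\}\,W\,\{\mathit{false}\}$, with a plain loop and a single initial state, that has a decidable contract, while each of its correct invariants, relational or not, has PA degree.*

*Proof.* List $K_1$ computably and without repetition as $u_0,u_1,\dots$. Let $K_0[n]$ be the part of $K_0$ enumerated within $n$ steps. The states are pairs $(x,n)$, and the test is $x\notin K_0[n]$. The body moves to $(u_{n+1},0)$ if $x=u_n$, and to $(x,n+1)$ otherwise. Let $P=\{(u_0,0)\}$.

Define $R((x,n),(x',n'))$ by $x=x'\land x'\in K_0[n']$. It relates every exit state to itself and propagates backwards over steps that keep $x$. The other steps end in some $(u_j,0)$, which $R$ relates to no state, since $u_j\notin K_0$. For the same reason $R$ is correct. Together with the set of all states, it forms a decidable contract.

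The run from $P$ visits every $(u_j,0)$, whereas the run from $(x,0)$ terminates for every $x\in K_0$. For any correct invariant $I$, the set $\{x\mid I(x,0)\}$ is thus a PA set. A relational invariant yields such an $I$ by fixing its first argument. ∎

## 6 Examples and Comparison

We first give the counterpart of Corollary 1 for invariants on the current state.

**Corollary 2 (Oracles for Invariants).** *Say that $Y$ suffices for a class of loops if every valid triple with such a loop has a safe and correct invariant computable from $Y\oplus P\oplus Q$. Then $Y$ suffices for deterministic loops if and only if $K\le_TY$. No $Y$ suffices for all effective loops.*

*Proof.* If $Y$ suffices, then invariants are complete in $\mathrm{Comp}(Y)$ for the class in question. This language has bounded quantifiers, and by (F2) it is not a Scott set. Theorem 4 gives the second claim.

For deterministic loops, Theorem 3 shows that $\mathrm{Comp}(Y)$ is expressive. It therefore contains $[g]\varnothing=\overline K$, where $g$ has domain $K$. Conversely, the invariant $[g]Q$ from the proof of Theorem 3 is computable from $K\oplus Q$. ∎

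Next we consider languages built from finitely many specification predicates. Taking joins, we may assume that there is only one.

**Corollary 3 (Finitely Many Predicates).** *Contracts are complete for effective loops in $\mathrm{BQ}(K)$, and in $\mathrm{BQ}(Y)$ for every low PA set $Y$. There is no set $X$ such that invariants are complete in $\mathrm{BQ}(X)$, even for plain loops.*

*Proof.* The language $\mathrm{BQ}(K)$ satisfies the first alternative of (S). The language $\mathrm{BQ}(Y)$ satisfies the second, because $K\not\le_TY$. So Theorem 2 applies to both.

For the last claim, let $C$ be the set of codes of true propositional formulas over the atoms "$j\in X$". Then $C\in\mathrm{BQ}(X)$. Indeed, a formula with atoms below $n$ is true exactly if it is satisfied by one of the $2^n$ strings of length $n$ and that string agrees with $X$ below $n$.

The preimages of $C$ under total computable functions form a language containing $X$. It has bounded quantifiers, because these unfold into finite conjunctions. Thus every member of $\mathrm{BQ}(X)$ is such a preimage.

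If invariants were complete for plain loops, Theorem 3 would give the extension property. Apply it to the complement of $C$ and to $g(i)=\varphi_i(i)$. We obtain $D\in\mathrm{BQ}(X)$ with $i\in D\Leftrightarrow\varphi_i(i)\notin C$ whenever $\varphi_i(i)$ is defined. But $D=\varphi_r^{-1}(C)$ for some total $\varphi_r$, and $i=r$ gives a contradiction. ∎

**Summary.** The table lists where each method is complete. Here $Y$ is a low PA set. The entries follow from Theorems 2–4, Corollary 3, (F1) and (F2).

| Language | Summaries and contracts, effective loops | Invariants, deterministic loops | Invariants, effective loops |
|---|---|---|---|
| Decidable sets | no | no | no |
| $\mathrm{BQ}(Y)$ and $\mathrm{Comp}(Y)$ | yes | no | no |
| $\mathrm{BQ}(K)$ | yes | no | no |
| $\mathrm{Comp}(K)=\Delta^0_2$ | yes | yes | no |
| Any Scott set, e.g. the arithmetical sets | yes | yes | yes |

In the second row, contracts are complete although no assertion computes the halting problem. Neither the exact semantics nor a translation from invariants could have established this.

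## 7 Related Work

Contract-based reasoning about loops was advocated by Hehner [9] and developed for separation logic by Tuerk [14]. Our definitions and the theorem that we strengthen come from Ernst [7]. His results hold for arbitrary state sets and place no restriction on assertions. Ours require effective loops and determine which assertions are needed.

The closest work on assertion languages is by Apt, Bergstra and Meertens [1], who ask which sets of assertions are complete for while programs. They prove that decidable assertions are not complete, that c.e. assertions are, and that an auxiliary coordinate restores completeness for decidable assertions. Blass and Gurevich [4] show that decidable invariants already fail for a single loop. The first row of our table is thus essentially known, and the positive entries for languages containing $K$ follow from classical arguments. Theorem 3 answers the question of [1] for single deterministic loops and the languages of Definition 3. Classes not closed under negation, such as the c.e. sets, fall outside that definition.

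Bergstra and Tucker [2] showed that Cook's condition [5] is not necessary, using first-order assertions over nonstandard models of arithmetic. Our data is standard, and it is the language that varies. Xu, Zhang and Sui [15] study completeness at the levels of the arithmetical hierarchy. Hetzl and Kloibhofer [10] relate Hoare logic with a restricted class of invariants to Horn formula equations. Frenkel, McMillan, Padon and Shoham [8] show that backward reasoning and prophecy can increase proof power for a fixed class of formulas. We know of no earlier characterization of the languages in which summaries are complete.

The closest result in computability theory is due to Day and Reimann [6, Cor. 2.1]: if $C$ is c.e. and $Y$ has PA degree, then $C\le_TY$ or $K\le_TC\oplus Y$. They report direct proofs by Kučera and by J. Miller. Lemma 1 isolates the halting-time device behind arguments of this kind, and we do not claim that device as new. Theorem 1 contains the Day–Reimann theorem as the case where the rules assert the elements of $C$ and the goals forbid all other atoms. It extends that result to rules with premises and to goals of arbitrary complexity. Low PA sets are due to Jockusch and Soare [11], and Scott sets originate in [12].

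## 8 Conclusion and Outlook

For effective loops and the languages of Definition 3, summaries and contracts are complete exactly under condition (S). One oracle of PA degree, together with the specification, always suffices. Invariants on the current state need the extension property in addition, already for deterministic loops. The two approaches are therefore interchangeable when all assertions are allowed, but their completeness depends on the language in different ways.

These results concern the existence of annotations. They give no algorithm for finding the clock index in Lemma 1. We leave open the classification of invariants for nondeterministic loops in languages without bounded quantifiers. We also leave open the corresponding questions for weaker logics, such as fragments of linear arithmetic, which do not contain all decidable predicates.
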